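# Fluctuations of empirical copulas under arbitrary stationary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stationary sample of a $d$-variate law $\mu$, we count the $\varepsilon$-fluctuations, in supremum norm, of the empirical copula given by the distributional transform. For every $\varepsilon$ this count is tight over all stationary samples of $\mu$ if and only if $\mu$ is a countable mixture of monotone laws (for $d=2$, of comonotone and countermonotone laws). If the mixture weights have finite entropy $H$, the mean count is at most $c\,d^4(1+H)\varepsilon^{-3}$. This covers a continuous variable paired with a discrete vector of finite entropy, although the empirical cdf then obeys no such bound. The exponent 3 is exact for a continuous variable paired with a discrete variable of finite entropy that is not a function of it. The lower bounds hold for every estimator that is consistent on ergodic samples with finitely many values. The same dichotomy holds for Kendall's tau and Spearman's rho.

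*AMS subject classifications:* 62H05, 60G10, 37A30, 62G30.

*Keywords:* Empirical copula; Distributional transform; Ergodicity; Jump inequality; Fréchet–Hoeffding bounds; Entropy.

## 1. Introduction

Throughout, $\mathbf X$ is a random vector in $\mathbb R^d$, $d\ge2$, with law $\mu$, cdf $F$ and marginal cdfs $\mathbf G=(G_1,\dots,G_d)$. We write $d_{TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$ and $H(p)=-\sum_zp_z\log p_z$. The letter $c$ denotes absolute constants. A *stationary sample* of $\mu$ is a strictly stationary sequence with marginal law $\mu$, and an *ergodic sample* is a stationary sample that is ergodic. The empirical measure of the first $n$ observations is $P_n$.

### 1.1. Copula functions and monotone laws

A copula $C$ is *associated* with $\mu$ if $F=C\circ\mathbf G$. This fixes $C$ on $\operatorname{Ran}\mathbf G=\mathbf G([-\infty,\infty]^d)$, but in general not on the whole cube. To select one copula, fix a vector $\mathbf V$ with uniform margins, independent of $\mathbf X$, and put
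$$U_j=G_j(X_j,V_j),\qquad G_j(x,v)=(1-v)G_j(x-)+vG_j(x).$$
The cdf $C_\mu$ of this *distributional transform* $\mathbf U$ is a copula associated with $\mu$, see Rüschendorf [20]. When $\mathbf V$ has independent components, $C_\mu$ is the checkerboard copula. Our results hold for any law of $\mathbf V$.

Call a law *monotone* if it is the law of $(f_1(S),\dots,f_d(S))$, where $S$ is uniform on $(0,1)$ and each $f_j$ is nondecreasing or nonincreasing. For $d=2$, these are the laws associated with one of the Fréchet–Hoeffding bounds $M(u,v)=\min(u,v)$ and $W(u,v)=(u+v-1)_+$.

Call $\mu$ *$\sigma$-monotone* if
$$\mu=\sum_{z\in\mathcal Z}p_z\mu_z,\qquad \mathcal Z\text{ countable, each }\mu_z\text{ monotone}.\tag{1}$$
Purely discrete laws and shuffles of $M$ are $\sigma$-monotone. So is any law with at most one non-discrete coordinate, as one sees by conditioning on the other coordinates. Laws with a Lebesgue density are not.

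### 1.2. Empirical copulas for ergodic samples

The empirical copula is $C_n=C_{P_n}$. Using a maximal coupling, Faugeras [8] proved that $\|C_n-C_\mu\|_\infty\to0$ a.s. for every ergodic sample of a purely discrete law. He also pointed out that second-order asymptotics are out of reach in this generality. Indeed, the ergodic theorem admits no rate (Krengel [16]). The limit theorems of Genest et al. [10,11] and Bücher et al. [7] assume independence or a central limit theorem for the empirical process.

This leaves open whether anything quantitative can be said about $C_n$ with no restriction on the serial dependence.

### 1.3. Counting fluctuations

For a sequence $(y_n)$ in a pseudometric space, let $N_\varepsilon[y_n]$ be the supremum of the integers $k$ for which there are
$$m_1<n_1\le m_2<n_2\le\dots\le m_k<n_k$$
with $y_{m_i}$ and $y_{n_i}$ at distance at least $\varepsilon$ for each $i$. Functions are compared in supremum norm. A bound on $N_\varepsilon$ limits how often an estimate is revised by $\varepsilon$ as data accumulate. It does not say when the revisions occur.

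Ergodic averages do obey such bounds; see Bishop [5], Bourgain [6], and Kalikow and Weiss [15]. In particular, Jones et al. [14] show that the averages of a stationary sequence in $[0,1]$ satisfy $EN_\varepsilon\le c\varepsilon^{-2}$. Avigad and Rute [4] and Hong and Ma [13] treat uniformly convex spaces, and Hochman [12] treats subadditive processes and entropy. If $\mu$ has finite support, [14] and Lemma 2.1 below give $EN_\varepsilon[C_n]=O(\varepsilon^{-2})$.

The approach through the empirical cdf fails as soon as one margin is continuous. Consider the ergodic sample $X_i=S+i\theta\bmod1$, with $S$ uniform and $\theta>0$ small and irrational. Until the orbit wraps around, the empirical cdfs at times $n$ and $2n$ are at distance $1/2$. This gives about $\log_2(1/\theta)$ fluctuations. So the Glivenko–Cantelli theorem, although valid for all ergodic samples (see Adams and Nobel [2] for VC classes), has no universal fluctuation bound.

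### 1.4. Main results and outline

Passing to ranks can restore a bound, and we determine exactly when it does.

An *estimator* $(\hat C_n)$ is a sequence of measurable maps from $(\mathbb R^d)^n$ to the continuous functions on $[0,1]^d$. We call it *consistent* if, on every ergodic sample taking finitely many values, it converges pointwise in probability to some copula associated with the marginal law. The empirical copula is consistent, by [8, Corollary 3.2] or Lemma 2.1.

**Theorem 1.1.** *For any law $\mu$ on $\mathbb R^d$, the following are equivalent.*

(i) *$\mu$ is $\sigma$-monotone.*

(ii) *For every $\varepsilon>0$, $\sup P(N_\varepsilon[C_n]\ge k)\to0$ as $k\to\infty$, where the supremum is over all stationary samples of $\mu$.*

(iii) *Some consistent estimator satisfies $\sup P(N_{1/4}[\hat C_n]\ge k)\to0$, where the supremum is over all ergodic samples of $\mu$.*

**Theorem 1.2.** *If $\mu$ has the form (1), then every stationary sample of $\mu$ satisfies*
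$$EN_\varepsilon[C_n]\le c\,d^4\,\frac{1+H(p)}{\varepsilon^3},\qquad 0<\varepsilon\le1 .$$

**Theorem 1.3.** *Let $d=2$. Suppose that $\mu\ge\beta\,\lambda\otimes\upsilon$, where $\beta>0$, $\lambda$ is an atomless law and $\upsilon$ is uniform on $2^L$ points. Then every consistent estimator satisfies*
$$\sup EN_\varepsilon[\hat C_n]\ge\frac{\beta L}{512\,\varepsilon^3},\qquad 0<\varepsilon\le\frac1{16},$$
*where the supremum is over all ergodic samples of $\mu$. The hypothesis holds with $L=1$ and some $\beta>0$ whenever $X_1$ is continuous, $X_2$ is discrete, and $X_2$ is not a.s. a function of $X_1$.*

Taking $\mu=\lambda\otimes\upsilon$ shows that Theorem 1.2 is sharp jointly in $\varepsilon$ and $H(p)$. For two independent nondegenerate variables, the worst-case mean number of fluctuations is therefore:

- $O(\varepsilon^{-2})$ if both take finitely many values;
- of exact order $\varepsilon^{-3}$ if one takes finitely many values and the other is continuous;
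- unbounded if both are continuous.

To our knowledge, no universal fluctuation bound was known for empirical copulas with a continuous margin.

Section 2 proves the key inequality, which concerns a real sample carrying discrete labels. Section 3 derives the upper bounds for copulas, and Section 4 proves the lower bounds. Section 5 treats concordance measures. The construction of the ergodic samples used in Section 4 is given in the Appendix.

## 2. Fluctuations of the concentration curve of a labelled sample

### 2.1. Concentration curves and maximal coupling

Let $\mathcal Z$ be countable. Let $(X,Z)$ have law $\nu$ on $\mathbb R\times\mathcal Z$, let $G$ be the cdf of $X$, and let $V$ be an independent uniform variable. Define
$$\gamma_\nu(u,A)=P(G(X,V)\le u,\ Z\in A),\qquad \rho(\nu,\nu')=\sup_{u\in[0,1],\,A\subset\mathcal Z}|\gamma_\nu(u,A)-\gamma_{\nu'}(u,A)|.$$
We call $\gamma_\nu$ the *concentration curve*. If $\nu$ has finite support, $\gamma_\nu(\cdot,A)$ is the linear interpolation of the points $\big(G(t),\nu(X\le t,Z\in A)\big)$.

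**Lemma 2.1.** *One has $\rho(\nu,\nu')\le2\,d_{TV}(\nu,\nu')$. For laws on $\mathbb R^d$, one has $\|C_\nu-C_{\nu'}\|_\infty\le(d+1)\,d_{TV}(\nu,\nu')$.*

**Proof.** Put $t=d_{TV}(\nu,\nu')$. Couple the two laws maximally and use the same randomizer for both. With probability $1-t$ the two draws coincide, and then their distributional transforms differ by at most $t$ in each coordinate. Since these transforms are uniform,
$$\gamma_{\nu'}(u,A)\le\gamma_\nu((u+t)\wedge1,A)+t\le\gamma_\nu(u,A)+2t.$$
In the same way, $C_{\nu'}\le C_\nu+dt+t$. Exchange $\nu$ and $\nu'$ to conclude. □

**Theorem 2.2.** *Let $(X_i,Z_i)$ be any stationary sequence in $\mathbb R\times\mathcal Z$, and let $p$ be the law of $Z_1$. Then, for the pseudometric $\rho$,*
$$EN^\rho_\varepsilon[P_n]\le c\,H(p)\,\varepsilon^{-3},\qquad0<\varepsilon\le1.$$

Nothing is assumed about the law of $X_1$. We first prove a statement about deterministic sequences.

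### 2.2. An inequality for finite sequences

Fix a sequence $(x_i,z_i)$, $1\le i\le2^K$. Let $q$ be the empirical law of its labels and $H_0=H(q)$. For an interval $B$ of indices, $P_B$ denotes the empirical measure of $(x_i,z_i)_{i\in B}$.

Let $J$ be uniform on $\{1,\dots,2^K\}$. For $0\le k\le K$, let $I_k$ be the dyadic interval of length $2^k$ containing $J$, and put $\nu_k=P_{I_k}$. Then $\nu_K,\nu_{K-1},\dots,\nu_0$ is a martingale. Stopping times will refer to the filtration generated by $I_K,I_{K-1},\dots$

The *level* $k(n)$ of an integer $n\ge1$ is defined by $2^{k(n)-3}<n\le2^{k(n)-2}$. Call $n$ *admissible* if $k(n)\le K$ and $\{J,\dots,J+n-1\}\subset I_{k(n)}$. In that case put $Q_n=P_{\{J,\dots,J+n-1\}}$. Let $N'$ be the number of $\varepsilon$-fluctuations, for $\rho$, of $Q_n$ along the admissible $n$.

**Proposition 2.3.** *For $0<\varepsilon\le1$, $EN'\le cH_0\varepsilon^{-3}$.*

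**Proof.** We may assume that $\mathcal Z$ is the finite set of labels that occur. Put $\delta=\varepsilon/32$.

*Step 1: predicting the label.* A *predictor* is a family $w(i,x)$ of probability measures on $\mathcal Z$, indexed by times $i$ and reals $x$. Its loss on a dyadic interval $I$ is
$$\mathcal L_I(w)=-\frac1{|I|}\sum_{i\in I}\log w(i,x_i)(z_i)\ge0.$$
A *test* on $I$ is a triple $(B,t,A)$, with $B\subset I$ an interval, $t\in\mathbb R$ and $A\subset\mathcal Z$. Its *score* is
$$\frac1{|I|}\sum_{i\in B,\ x_i\le t}\big(1_A(z_i)-w(i,x_i)(A)\big).$$

If some test has score greater than $\delta$, choose one by a fixed rule and *update* $w$: for $i\in B$ and $x\le t$, multiply $w(i,x)$ by $e^{\delta1_A}$ and renormalize. By Hoeffding's lemma, the logarithm of the normalizing constant is at most $\delta\,w(i,x)(A)+\delta^2/8$. So an update lowers $\mathcal L_I$ by at least $\delta^2/2$. After finitely many updates, all scores are at most $\delta$. They are then also at least $-\delta$, because replacing $A$ by its complement changes the sign of the score.

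Run this procedure on $\{1,\dots,2^K\}$, starting from $w\equiv q$. Hand the resulting predictor to the two halves, run the procedure separately on each, and continue down to single indices.

Let $(B_l,t_l,A_l)$, $l\le r_k$, be the tests used for updates on $I_K,\dots,I_k$, in order. They are determined by $I_k$. The initial loss is $H_0$, and the loss on an interval is the mean of the losses on its halves. Hence
$$Er_0\le2H_0/\delta^2.\tag{2}$$

Call level $k$ *busy* if an update is made on $I_k$, or if some earlier $B_l$ meets $I_k$ without containing it. An interval $B_l$ used at level $k'>k$ has the latter property with probability at most $2\cdot2^{k-k'}$, given $I_{k'}$. Therefore
$$E\,\#\{\text{busy levels}\}\le3Er_0\le6H_0/\delta^2.\tag{3}$$

*Step 2: thinning the thresholds.* Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(\delta)$ variables, and let $E_\xi$ integrate over them alone. Say that $t_l$ is *kept* if $\xi_l=1$. Let $\pi_k$ be the partition of $\mathbb R$ generated by the half-lines $(-\infty,t_l]$, for kept $t_l$ with $l\le r_k$. Define
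$$\|\nu-\nu'\|_k=E_\xi\sum_{D\in\pi_k}|(\nu-\nu')(D\times\mathcal Z)|.$$
This seminorm is determined by $I_k$.

The *span* of an admissible pair $m<n$ is the set of levels $[k(m),k(n)]$. We claim that if the span contains no busy level, then
$$\rho(Q_m,Q_n)\le16\delta+2\|Q_m-Q_n\|_k\quad\text{for all }k\text{ in the span}.\tag{4}$$

On such a span, $r=r_k$ and the seminorm do not depend on $k$. For $i\in I_k$, the predictor depends on neither $i$ nor $k$:
$$w(x)\ \propto\ q\,\exp\Big(\delta\sum_{l\le r:\ I_k\subset B_l,\ x\le t_l}1_{A_l}\Big).$$
For the proof of (4), renumber the tests so that $t_1\le\dots\le t_r$, and put $j(x)=\#\{l\le r:t_l<x\}$. Fix $A\subset\mathcal Z$. Let $f_j$ be the probability of $A$ obtained from the last display when the condition $x\le t_l$ is replaced by $l>j$. Then
$$w(x)(A)=f_{j(x)},\qquad 0\le f_j\le1,\qquad|f_j-f_{j-1}|\le\delta.$$
The last bound holds because the derivative of a probability along an exponential tilt by an indicator is a covariance of two indicators.

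For a cdf $G$, put
$$\Gamma(G,u)=\int_0^uw(G^{-1}(v))(A)\,dv=f_ru+\sum_{j=1}^r(f_{j-1}-f_j)\min(u,G(t_j)).$$
Let $G$ and $G'$ be the cdfs of the real coordinate under $Q_m$ and $Q_n$. All scores are at most $\delta$ in absolute value, and an admissible window fills more than $1/8$ of its dyadic interval. Hence
$$|\gamma_{Q_m}(u,A)-\Gamma(G,u)|\le8\delta,\qquad|\gamma_{Q_n}(u,A)-\Gamma(G',u)|\le8\delta.\tag{5}$$
These bounds hold first on the ranges of $G$ and $G'$ respectively, and then everywhere by linear interpolation.

Put $G_\theta=(1-\theta)G+\theta G'$. The set of $j$ with $G_\theta(t_j)<u$ has the form $\{1,\dots,j_0\}$. So, for all but finitely many $\theta$,
$$\frac{d}{d\theta}\Gamma(G_\theta,u)=\sum_{j\le j_0}(f_{j-1}-f_j)(G'-G)(t_j)=\int g_{j(x)}\,d(Q_n-Q_m),\qquad g_j=f_{j\wedge j_0}.\tag{6}$$

Define $\hat g_0=g_0$ and $\hat g_j=g_{j-1}+(g_j-g_{j-1})/\delta$, so that $|\hat g_j|\le2$. Let $\ell(j)$ be the largest kept index not exceeding $j$, or $0$ if there is none. By induction on $j$,
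$$E_\xi\,\hat g_{\ell(j)}=\delta\hat g_j+(1-\delta)g_{j-1}=g_j.$$
The function $x\mapsto\hat g_{\ell(j(x))}$ is constant on each cell of $\pi_k$. Hence (6) is at most $2\|Q_m-Q_n\|_k$ in absolute value. Integrating in $\theta$ and using (5) proves (4).

*Step 3: an entropy bound.* Let $H_\nu(\pi)$ be the entropy of the partition $\pi$ under $\nu$, and put
$$\Phi_k=E_\xi H_{\nu_k}(\pi_k)-\delta r_k.$$
A new threshold is kept with probability $\delta$, and it then adds at most $\log2<1$ to the entropy. Thus $\Phi_K\le0$, and
$$\Phi_k\le E_\xi H_{\nu_k}(\pi_{k'})-\delta r_{k'}\qquad(k\le k').$$
Also $\Phi_0=-\delta r_0$, since $\nu_0$ is a point mass.

Let $\sigma\ge\sigma'$ be stopping times. Given $I_\sigma$, the measure $\nu_{\sigma'}$ has mean $\nu_\sigma$. Its Kullback–Leibler divergence from $\nu_\sigma$ on $\pi_\sigma$ therefore has the same conditional mean as $H_{\nu_\sigma}(\pi_\sigma)-H_{\nu_{\sigma'}}(\pi_\sigma)$. The inequalities of Pinsker and Jensen give
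$$E\|\nu_{\sigma'}-\nu_\sigma\|_\sigma^2\le2E(\Phi_\sigma-\Phi_{\sigma'}).$$
Given stopping times $\sigma_0\ge\sigma_1\ge\cdots$, adjoin $K$ and $0$ to the sequence and sum. By (2),
$$E\sum_i\|\nu_{\sigma_{i+1}}-\nu_{\sigma_i}\|_{\sigma_i}^2\le2\delta Er_0\le b,\qquad b:=4H_0/\delta.\tag{7}$$

To handle intervals that are not dyadic, put
$$\Lambda_k^2=\max_{\mathcal B}\sum_{B\in\mathcal B}\Big(\frac{|B|}{2^k}\Big)^2\|P_B-\nu_k\|_k^2,$$
where $\mathcal B$ ranges over families of disjoint subintervals of $I_k$. Each interval is a disjoint union of dyadic intervals, with at most two of each length. Minkowski's inequality yields
$$\Lambda_k\le\sqrt2\sum_{s=1}^k2^{-s/2}\,E\big[\|\nu_{k-s}-\nu_k\|_k^2\mid I_k\big]^{1/2}.$$
Applying (7) to each residue class modulo $s$ gives $\sum_{k\ge s}E\|\nu_{k-s}-\nu_k\|_k^2\le sb$. By the Cauchy–Schwarz inequality,
$$\sum_kE\Lambda_k^2\le5b\sum_{s\ge1}s2^{-s/2}\le42\,b.\tag{8}$$

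*Step 4: counting.* Take $N'$ successive admissible pairs $m<n$ with $\rho(Q_m,Q_n)\ge\varepsilon$. A given level $k$ belongs to at most two spans with $k(m)<k(n)$. If $k(m)=k(n)=k$, then Lemma 2.1 gives $\varepsilon\le2(n-m)/n$, so $n-m>\varepsilon2^{k-4}$. There are at most $2/\varepsilon$ such pairs. By (3), the mean number of pairs whose span contains a busy level is at most $24H_0/(\varepsilon\delta^2)$.

By (4), each remaining pair satisfies $\|Q_m-Q_n\|_k\ge\varepsilon/4$ throughout its span. Note that $\|Q_n-\nu_{k(n)}\|_{k(n)}\le8\Lambda_{k(n)}$ for every admissible $n$. There are three cases.

(a) *Both ends have the same level $k$.* With $B=\{J+m,\dots,J+n-1\}$,
$$Q_n-Q_m=\frac{n-m}{n}\big[(P_B-\nu_k)-(Q_m-\nu_k)\big].$$
Over the pairs of level $k$, the intervals $B$ are disjoint and $\sum(n-m)/n\le1$. Hence $\sum\|Q_n-Q_m\|_k^2\le(16\Lambda_k)^2$, and there are at most $(64\Lambda_k/\varepsilon)^2$ such pairs.

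(b) *The two levels differ, and $8\Lambda_k\ge\varepsilon/12$ at one of them.* There are at most $2\sum_k(96\Lambda_k/\varepsilon)^2$ such pairs.

(c) *The two levels differ, and (b) fails.* Then $\|\nu_{k(m)}-\nu_{k(n)}\|_{k(n)}\ge\varepsilon/12$. Put $\sigma_0=K$. Let $\sigma_{i+1}$ be the largest $k<\sigma_i$ at which an update is made or $\|\nu_k-\nu_{\sigma_i}\|_{\sigma_i}\ge\varepsilon/24$, and let it be $0$ if there is no such $k$.

For a pair of this kind, take the last $i$ with $\sigma_i\ge k(n)$. No update is made at the levels in $[k(m),\sigma_i)$, so the seminorm there equals $\|\cdot\|_{\sigma_i}$. The measure $\nu_{k(n)}$ is at distance less than $\varepsilon/24$ from $\nu_{\sigma_i}$, so $\nu_{k(m)}$ is at distance more than $\varepsilon/24$. It follows that $\sigma_{i+1}\in[k(m),k(n))$ and $\|\nu_{\sigma_{i+1}}-\nu_{\sigma_i}\|_{\sigma_i}\ge\varepsilon/24$. Distinct pairs give distinct $i$. By (7), their mean number is at most $(24/\varepsilon)^2b$.

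Adding the bounds and using (8), we get $EN'\le24H_0/(\varepsilon\delta^2)+cb/\varepsilon^2\le cH_0\varepsilon^{-3}$. □

**Proof of Theorem 2.2.** Take $J$ uniform on $\{1,\dots,2^K\}$ and independent of the sample. By stationarity, the sample started at time $J$ has the law of the original sample and is independent of $J$. Select, as a function of this shifted sample, a largest family of $\varepsilon$-fluctuations among the times $n\le2^{K-2}$.

A fixed such $n$ fails to be admissible with probability $(n-1)2^{-k(n)}<1/4$. So each selected pair is admissible with conditional probability at least $1/2$. Applying Proposition 2.3 to the first $2^K$ observations gives
$$EN_\varepsilon^\rho[(P_n)_{n\le2^{K-2}}]\le2EN'\le c\,\varepsilon^{-3}EH_0.$$
Entropy is concave, so $EH_0\le H(p)$. Let $K\to\infty$. □

**Remark 1.** Several ingredients are known. Step 1 adapts the boosting form of the regularity lemma, see Trevisan et al. [22]. Telescoping Pinsker's inequality along a martingale is the argument of Neyman [19], and Gekhtman et al. [9] use it across dyadic time scales for a fixed finite partition. The comparison with a dyadic martingale follows [6,14]. Random subsampling of updates appears, in a different role, in Alon et al. [3].

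The additional point is Step 2. For bounded $H_0$, the predictor may need about $\varepsilon^{-2}$ thresholds, but its concentration curve is controlled by a random fraction $\varepsilon$ of them. Each kept threshold allows about $\varepsilon^{-2}$ fluctuations. Without thinning, the proof would give $\varepsilon^{-4}$.

### 2.3. Ties

A stationary sample may repeat values even when its law is continuous, and $C_n$ depends on these ties. For finitely supported laws on $\mathbb R$, let $\kappa(\nu,\nu')$ be the Hausdorff distance between the ranges of their cdfs.

**Corollary 2.4.** *Every stationary real sequence satisfies $EN_\varepsilon^\kappa[P_n]\le c\varepsilon^{-3}$ for $0<\varepsilon\le1$.*

**Proof.** Given the sample, attach independent fair labels $h(x)\in\{0,1\}$ to its distinct values $x$. The sequence $(X_i,h(X_i))$ is stationary.

Suppose that $\kappa(P_m,P_n)\ge\varepsilon$. After exchanging $m$ and $n$ if necessary, some $u$ in the range for $P_n$ is at distance at least $\varepsilon$ from the range for $P_m$. The quantile function of $P_m$ then takes a single value $x$ on $(u-\varepsilon,u+\varepsilon)$. So the increment of $\gamma_{P_m}(\cdot,\{1\})$ over either half of this interval is $\varepsilon h(x)$.

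The quantile function of $P_n$ avoids $x$ on at least one of the two open halves. On that half, the increment of $\gamma_{P_n}(\cdot,\{1\})$ is conditionally independent of $h(x)$. With conditional probability at least $1/2$, the two increments differ by at least $\varepsilon/2$, and then $\rho(P_m,P_n)\ge\varepsilon/4$.

Applying this to a largest family of pairs up to any finite time gives $EN^\kappa_\varepsilon\le2EN^\rho_{\varepsilon/4}$. Theorem 2.2 concludes the proof. □

## 3. Upper bounds for empirical copula functions

For $T\subset\{1,\dots,d\}$, order $\mathbb R^d$ by setting $\mathbf x\preceq_T\mathbf y$ when $x_j\le y_j$ for $j\in T$ and $x_j\ge y_j$ for $j\notin T$. The support of a monotone law $\mu_z$ is totally ordered by some $\preceq_{T_z}$. On such sets, the copula can be recovered from the concentration curves and the ties.

**Lemma 3.1.** *Let $\nu,\nu'$ be finitely supported laws of $(\mathbf X,Z)$ under which $\mathbf X\in\operatorname{supp}\mu_Z$. Let $\rho_j$ be the $\rho$-distance between the two laws of $(X_j,Z)$, and $\kappa_j$ the $\kappa$-distance between the two laws of $X_j$. Then the corresponding copulas of $\mathbf X$ satisfy*
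$$\|C_\nu-C_{\nu'}\|_\infty\le(4d+2)\max_j\max(\rho_j,\kappa_j).$$

**Proof.** Let $\gamma^j_\nu$ be the concentration curve of $(X_j,Z)$. Define
$$D_\nu(\mathbf u)=\sum_z\Big(\min_{j\in T_z}\gamma^j_\nu(u_j,\{z\})+\min_{j\notin T_z}\gamma^j_\nu(u_j,\{z\})-\nu(Z=z)\Big)_+,$$
where an empty minimum equals $\nu(Z=z)$. Among the points with label $z$, the event $\{X_j\le x_j\}$ is an initial segment if $j\in T_z$, and a final segment otherwise. Hence $D_\nu(\mathbf G_\nu(\mathbf x))=\nu(\mathbf X\le\mathbf x)$.

The function $D_\nu$ is 1-Lipschitz in each variable, because $\sum_z|\gamma^j_\nu(u,\{z\})-\gamma^j_\nu(u',\{z\})|=|u-u'|$. The $\ell^1$ norm of a signed measure is at most twice its largest absolute value on a set. Therefore
$$\|D_\nu-D_{\nu'}\|_\infty\le2(d+1)\max_j\rho_j.\tag{9}$$

Fix $\mathbf u$. If $u_j$ lies in the range of the $j$th marginal cdf of $\nu$, put $R_j=u_j$. Otherwise, let $a<u_j<a'$ be its neighbours in that range. Put $R_j=a'$ if $V_j\le(u_j-a)/(a'-a)$, and $R_j=a$ if not. Conditioning on $\mathbf V$ gives
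$$C_\nu(\mathbf u)=ED_\nu(\mathbf R).$$
Define $\mathbf R'$ from $\nu'$ with the same $\mathbf V$.

Let $f$ be 1-Lipschitz. As functions of $u_j$, $Ef(R_j)$ and $Ef(R'_j)$ are the linear interpolants of $f$ on the two ranges. At each point of either range, one interpolant equals $f$ and the other is within $2\kappa_j$ of $f$. So they differ by at most $2\kappa_j$ everywhere.

The variables $R_j$ and $R_j'$ are comonotone, so $E|R_j-R_j'|$ is the Wasserstein distance between their laws. By Kantorovich duality it is at most $2\kappa_j$. Combine this with (9) and the Lipschitz property of $D_\nu$. □

**Proof of Theorem 1.2.** Given the sample, draw independent labels, with $Z_i=z$ having conditional probability $p_z\,(d\mu_z/d\mu)(\mathbf X_i)$. Then $(\mathbf X_i,Z_i)$ is stationary, $Z_i$ has law $p$, and $\mathbf X_i\in\operatorname{supp}\mu_{Z_i}$ a.s.

By Lemma 3.1, an $\varepsilon$-fluctuation of $C_n$ is an $\varepsilon/(4d+2)$-fluctuation for one of the $2d$ pseudometrics $\rho_j,\kappa_j$. Sum the bounds of Theorem 2.2 and Corollary 2.4. □

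**Proof of Theorem 1.1, (i)⇒(ii)⇒(iii).** Attach labels as above. Given $\eta>0$, choose a finite $\mathcal Z_0$ with $P(Z_1\notin\mathcal Z_0)\le\eta$. Replace $\mathbf X_i$ by $\mathbf 0$ whenever $Z_i\notin\mathcal Z_0$, and let $C_n'$ be the new empirical copula. The new sample is stationary, and its law is a mixture of at most $|\mathcal Z_0|+1$ monotone laws.

Let $\varepsilon\le1$ and $\theta=\varepsilon/(4d+4)$. By the maximal ergodic inequality, with probability at least $1-\eta/\theta$ the proportion of replaced observations never exceeds $\theta$. On this event, Lemma 2.1 gives $\|C_n-C_n'\|_\infty\le\varepsilon/4$ for all $n$, so $N_\varepsilon[C_n]\le N_{\varepsilon/2}[C_n']$. Thus
$$P(N_\varepsilon[C_n]\ge k)\le\frac\eta\theta+\frac{c\,d^4\big(1+\log(|\mathcal Z_0|+1)\big)}{k\varepsilon^3}.$$
The right side does not depend on the sample. Letting $k\to\infty$ and then $\eta\to0$ proves (ii). Since $C_n$ is consistent, (ii) implies (iii). □

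**Corollary 3.2.** *Under (1), every stationary sample of $\mu$ and every $r>3$ satisfy*
$$E\sup_{n_0<n_1<\cdots}\sum_i\|C_{n_{i+1}}-C_{n_i}\|_\infty^r\le c\,d^4(1+H(p))\frac{r}{r-3}.$$

**Proof.** Each sum is at most $\int_0^1r\varepsilon^{r-1}N_\varepsilon[C_n]\,d\varepsilon$. □

For the laws of Theorem 1.3, no bound uniform in the sample can hold for $r<3$, since the supremum is at least $\varepsilon^rN_\varepsilon[C_n]$.

## 4. Lower bounds for all consistent estimators

### 4.1. Coupling a martingale with an ergodic sample

A *splitting* of $\mu$ is a finite rooted tree, with all leaves at some depth $K$, that carries transition probabilities and a law $\mu_v$ at each node $v$. The root carries $\mu$, and the law at each internal node is the corresponding mixture of the laws at its children. A random path from the root gives a martingale $\mu_0=\mu,\mu_1,\dots,\mu_K$. A node may have a single child, so a branch can be stopped early.

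**Lemma 4.1.** *Fix a consistent estimator, a splitting of $\mu$, a finite set $\mathcal U\subset[0,1]^d$ and $\eta>0$. There are times $n_K<\dots<n_0$ and a coupling of $(\mu_k)$ with an ergodic sample of $\mu$ such that, with probability at least $1-\eta$,*
$$|\hat C_{n_k}(\mathbf u)-C_{\mu_k}(\mathbf u)|\le\eta\quad\text{for all }k\text{ and all }\mathbf u\in\mathcal U\cap\operatorname{Ran}\mathbf G_{\mu_k}.\tag{10}$$

**Proof.** The construction is given in the Appendix. □

### 4.2. The exponent three

**Proof of Theorem 1.3.** The idea is to create a small bump in the copula and move it by a random walk. Each bump produces about $\varepsilon^{-2}$ fluctuations, and about $\varepsilon^{-1}$ bumps can be created in succession.

The first step of the splitting goes to $\lambda\otimes\upsilon$ with probability $\beta$. Since $\lambda$ is atomless, we may describe the remaining steps with $\lambda$ uniform on $(0,1)$ and transport them by its quantile function. This does not change the copulas.

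Let $m$ be the largest integer with $4(m+1)\varepsilon<1$, and put $a=1/(2m+2)$. Then $m\ge1/(8\varepsilon)$ and $a/2>\varepsilon$. Write $[I,\mathcal Y]$ for the uniform law on the product of an interval $I$ and a finite set $\mathcal Y$.

One *round* starts from $[I,\mathcal Y]$ with $|\mathcal Y|\ge2$. Let $\mathcal Y^-$ and $\mathcal Y^+$ be the lower and upper halves of $\mathcal Y$. Cut $I$ into consecutive intervals $I^1,\dots,I^4$ of relative lengths $ma,a,a,ma$. For $0\le i\le2m$, put
$$\chi_i^\pm=ia\,[I^1,\mathcal Y]+a\,[I^2,\mathcal Y^\mp]+a\,[I^3,\mathcal Y^\pm]+(2m-i)a\,[I^4,\mathcal Y].$$
The round has three parts, each of which preserves the mean.

1. Move from $[I,\mathcal Y]$ to $\chi_m^+$ or $\chi_m^-$, with equal probabilities.
2. Keep the sign, and let $i$ perform a simple random walk until it reaches $0$ or $2m$. This takes $m^2$ steps on average.
3. Move to one of the three remaining components, with probability equal to its weight. Start a new round there, unless its second factor is a single point.

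Each round halves $\mathcal Y$ with probability $2a=1/(m+1)$. So there are $L(m+1)$ rounds on average, and the mean total number of random walk steps is $\beta Lm^2(m+1)$.

For every $u\in[0,1]$, the point $(u,1/2)$ lies in the range of the marginal cdfs of $\chi_i^\pm$, and
$$C_{\chi_i^\pm}(u,\tfrac12)=\tfrac u2\pm\tfrac12\big(a-|u-(i+1)a|\big)_+.$$
Thus each random walk step changes the copula by $a/2$ at some point of $\mathcal U=\{(ja,1/2):0\le j\le2m+2\}$.

Stop the splitting at depth $K$, and let $S_K$ be the number of random walk steps made by then. Apply Lemma 4.1 with $2\eta\le a/2-\varepsilon$. It gives an ergodic sample with $EN_\varepsilon[\hat C_n]\ge ES_K-K\eta$. Letting $\eta\to0$ and then $K\to\infty$, we obtain
$$\sup EN_\varepsilon[\hat C_n]\ge\beta Lm^3\ge\frac{\beta L}{512\,\varepsilon^3}.$$

For the last assertion, there are $y\ne y'$ such that
$$\phi(x)=\min\{P(X_2=y\mid X_1=x),\,P(X_2=y'\mid X_1=x)\}$$
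is not $G_1$-a.e. zero. Take $\upsilon$ uniform on $\{y,y'\}$ and $\beta\lambda(dx)=2\phi(x)\,dG_1(x)$. □

### 4.3. Laws that are not σ-monotone

Call a subset of the plane *monotone* if $(x-x')(y-y')\ge0$ for all pairs of its points, or if $(x-x')(y-y')\le0$ for all such pairs. A bivariate law carried by a monotone set is monotone, see Nelsen [17, Section 2.5].

**Lemma 4.2.** *If every bivariate margin of $\mu$ is carried by countably many closed monotone sets, then $\mu$ is $\sigma$-monotone.*

**Proof.** Up to a null set, partition $\mathbb R^d$ into countably many Borel sets $D$ of positive measure with two properties. Each bivariate projection of $D$ lies in a monotone set. Each coordinate is either constant on $D$ or avoids the atoms of its marginal law.

Work under $\mu(\cdot\mid D)$. If all coordinates are constant, this law is monotone. Otherwise some coordinate $X_i$ has a continuous cdf $\tilde G$, and $S=\tilde G(X_i)$ is uniform. Each pair $(X_i,X_j)$ has a monotone law, namely that of $(\tilde G^{-1}(S),f_j(S))$ for some monotone $f_j$. Hence $X_j=f_j(S)$ a.s. for every $j$, and $\mu(\cdot\mid D)$ is monotone. □

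**Proposition 4.3.** *Suppose that $\mu$ is not $\sigma$-monotone. After a permutation of the coordinates, there is $\alpha>0$ with the following property. For every consistent estimator, all integers $k,m\ge2$ and every $\eta>0$, there are an ergodic sample of $\mu$ and times $n_1<\dots<n_k$ such that, with probability at least $\alpha-\eta$, the functions $\hat C_{n_i}(\cdot,\cdot,1,\dots,1)$ are alternately within $\eta$ of $M$ and of $W$ on the grid $\{0,1/m,\dots,1\}^2$.*

**Proof.** By Lemma 4.2, we may assume that the law of $(X_1,X_2)$ is not carried by countably many closed monotone sets. Choose a countable union $\Sigma$ of such sets with maximal probability $1-\alpha<1$. Let $\mu'$ be $\mu$ conditioned on $(X_1,X_2)\notin\Sigma$. By maximality, its projection on the first two coordinates vanishes on every closed monotone set.

Call a law an *increasing chain* if it gives mass $1/m$ to each of $m$ events $\{(X_1,X_2)\in A_i\times B_i\}$, for intervals $A_1<\dots<A_m$ and $B_1<\dots<B_m$. Define *decreasing chains* by reversing the order of the $B_i$. For a chain, the grid lies in the range of the first two marginal cdfs. On the grid, the bivariate copula equals $M$ for an increasing chain and $W$ for a decreasing one.

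Let $\nu\ll\mu'$ be a nonzero finite measure. The support of its projection is not monotone, so it contains two points with $(x-x')(y-y')>0$. Small rectangles around them are increasingly ordered and have positive mass. Repeating the argument inside the upper rectangle produces $m$ increasingly ordered rectangles of positive mass. Hence $\nu\ge t\chi$ for some $t>0$ and some increasing chain $\chi$.

Remove such terms successively, each time taking $t$ at least half the supremum of the available weights. The weights are summable, so they tend to zero. A nonzero limiting remainder would dominate some $t\chi$, which was available at every stage. This is impossible. Therefore every law $\nu\ll\mu'$ is a countable mixture of increasing chains, each absolutely continuous with respect to $\mu'$. The same holds for decreasing chains.

Now split $\mu$ as follows. Go to $\mu'$ with probability $\alpha$, and then make $k$ steps that lead alternately to increasing and decreasing chains. At each step keep finitely many chains, and merge the others into one stopped node of conditional probability at most $\eta/(2k)$. Apply Lemma 4.1 to the grid with $\eta/2$, and list the times in increasing order. □

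**Proof of Theorem 1.1, (iii)⇒(i).** Suppose that (i) fails. Apply Proposition 4.3 with $m=2$ and $\eta<1/8$. Since $M(\frac12,\frac12)-W(\frac12,\frac12)=\frac12$, every consistent estimator satisfies $\sup P(N_{1/4}[\hat C_n]\ge k-1)\ge\alpha$ for all $k$. So (iii) fails. □

## 5. Fluctuations of concordance measures

Let $d=2$. Kendall's tau and Spearman's rho of a copula are
$$\tau(C)=4\int C\,dC-1,\qquad\rho_S(C)=12\int C(\mathbf u)\,d\mathbf u-3.$$
With an independent randomizer, $\tau(C_\mu)$ is the probability of concordance minus that of discordance (Nešlehová [18]). In that case $\tau(C_n)$ is the estimator whose consistency for discrete ergodic samples is proved in [8, Corollary 4.1].

**Corollary 5.1.** *Let $\vartheta$ be $\tau$ or $\rho_S$.*

(i) *If $\mu$ has the form (1), then for each $\varepsilon\in(0,1]$ the variables $N_\varepsilon[\vartheta(C_n)]$ are tight over all stationary samples of $\mu$. Their means are at most $c(1+H(p))\varepsilon^{-3}$.*

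(ii) *If $\mu$ is not $\sigma$-monotone, there is $\alpha>0$ such that, for all $k$ and $\eta>0$, some ergodic sample of $\mu$ makes $\vartheta(C_n)$ alternate at least $k$ times between values above $1-\eta$ and values below $-1+\eta$, with probability at least $\alpha-\eta$. If $\mu$ has a Lebesgue density, one may take $\alpha=1$.*

**Proof.** Both functionals are 12-Lipschitz for the supremum norm. For $\tau$, this follows from the identity $\int C\,dC'=\int C'\,dC$. So (i) follows from Theorems 1.1 and 1.2.

Two copulas that are within $\eta$ of each other on the grid of mesh $1/m$ are within $\eta+2/m$ everywhere. Moreover $\vartheta(M)=1$ and $\vartheta(W)=-1$. So (ii) follows from Proposition 4.3, applied with a fine grid and a small tolerance. Monotone sets are Lebesgue null, so its proof gives $\alpha=1$ when $\mu$ has a density. □

**Remark 2.** The moving bump of Section 4.2 has little effect on an integral of the copula. We therefore do not claim that the exponent 3 is optimal for $\tau$ or $\rho_S$.

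**Remark 3.** The consistency results of [8] need only the convergence of empirical frequencies. Stationarity cannot be weakened to that assumption here, because it places no restriction on any finite initial part of the sample.

## Appendix

**Proof of Lemma 4.1.** We use a block construction of cutting-and-stacking type, see Shields [21]. Adams and Nobel [1] used this technique to show that densities cannot be estimated from all ergodic samples. Put $\eta'=\eta/(3K+3)$.

Let $v$ be a node and $\mathbf u=\mathbf G_{\mu_v}(\mathbf x)\in\mathcal U$. Copulas are 1-Lipschitz in each variable. So any copula $C$ associated with any law $\nu$ satisfies
$$|C(\mathbf u)-C_{\mu_v}(\mathbf u)|\le|F_\nu(\mathbf x)-F_{\mu_v}(\mathbf x)|+\|\mathbf G_\nu(\mathbf x)-\mathbf G_{\mu_v}(\mathbf x)\|_1.$$
Fix one $\mathbf x$ for each such $\mathbf u$. Say that $\nu$ is *close to $v$* if all the right sides are at most $\eta/2$. This involves the probabilities of finitely many sets. By Chebyshev's inequality, there is an integer $s$ such that, for every node $v$, the average of any $s$ i.i.d. random probability measures with mean $\mu_v$ is close to $v$ with probability at least $1-\eta'$.

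We define random words $\omega_v$ and integers $\ell_k,n_k,e_k$ by downward induction on the depth $k$.

- If $v$ is a leaf, $\omega_v$ consists of $s$ independent draws from $\mu_v$.
- If $v$ has depth $k<K$, $\omega_v$ is the concatenation of $s$ i.i.d. pieces. To form a piece, choose a child $v'$ according to the transition probabilities, draw a copy of $\omega_{v'}$, and repeat that copy $e_{k+1}$ times.

All words of depth $k$ have the same deterministic length $\ell_k$. Each letter of $\omega_v$ has law $\mu_v$. The empirical measure of $\omega_v$ is close to $v$ with probability at least $1-\eta'$.

Repeating a fixed word periodically, from a uniform starting position, gives an ergodic sample with finitely many values. By consistency, along each of its finitely many shifts, $\hat C_n$ converges pointwise to a copula associated with the empirical measure of the word. We can therefore choose $n_k$, larger than $n_{k+1}$ if $k<K$, with the following property. For each $v$ of depth $k$, with probability at least $1-2\eta'$, every shift of the periodic extension of $\omega_v$ satisfies
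$$|\hat C_{n_k}(\mathbf u)-C_{\mu_v}(\mathbf u)|\le\eta\qquad(\mathbf u\in\mathcal U\cap\operatorname{Ran}\mathbf G_{\mu_v}).$$
Then choose $e_k$ with $e_k\ell_k\ge n_k/\eta'$. This completes the induction.

Concatenate i.i.d. blocks, each consisting of a copy of the root word repeated $e_0$ times. Start reading at an independent uniform position in the first block. The resulting sequence is stationary with marginal law $\mu$. It is ergodic, being a factor of a tower of constant height over an i.i.d. sequence.

For each $k$, the starting position lies in the $e_k$-fold repetition of a word attached to some node $v_k$ of depth $k$. The lengths are deterministic and the starting position is independent of the words. Hence $(v_k)$ is distributed as the random path of the splitting, and, given $v_k$, that word has the law of $\omega_{v_k}$. Put $\mu_k=\mu_{v_k}$.

The first $n_k$ observations stay inside this repetition with probability at least $1-\eta'$. Thus (10) fails for a given $k$ with probability at most $3\eta'$. Summing over $0\le k\le K$ proves the lemma. □
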